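# Fundamental Limits of Road Tracking in the Image Plane: An Order Parameter and the Exact Error Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian model of curve tracking defines an ensemble of images, and Yuille and Coughlan [19] proposed that performance over this ensemble is governed by a single order parameter. Their analysis gives bounds, and it takes place on a tree, where a path that leaves the road never meets it again. This paper treats the image plane, where paths merge, and obtains exact answers. We show that locating a faint road is asymptotically the same statistical problem as locating a change point.

For a general finite-state Markov prior and weak edge cues, the posterior for the road's position, centred at the truth and measured in units of $1/\kappa$, converges to the random density proportional to $\exp\{W(u)-|u|/2\}$, where $W$ is Brownian motion. The order parameter $\kappa$ is an explicit multiple of the Bhattacharyya distance between on-road and off-road responses. The least possible mean square error is asymptotic to $16\zeta(3)/\kappa^2$ at the leading end of a long road and to $4\zeta(3)/\kappa^2$ in its interior. For gamma distributed responses we find the limiting posterior exactly at every contrast. With the correct prior there is no phase transition. With a wrong prior there can be one, and in the gamma model we locate it exactly.

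**Index Terms:** (i) Bayesian inference, (ii) Curve tracking, (iii) Order parameters, (iv) Change points.

## 1 Introduction

A Bayesian model of a visual task says how to interpret an image, and it also says which images will occur. It therefore determines how well the task can be performed by any observer. Can a faint curve be followed indefinitely through clutter? How large must the error be? Which properties of the edge detector and of the curve's geometry decide this?

Yuille and Coughlan [19] studied these questions for the road model of Geman and Jedynak [9]. They found a constant $K$ whose sign determines whether the expected number of false paths outscoring the road vanishes or diverges, and they bounded the error for $K>0$. They pointed out that their tree of hypotheses was a simplification, and expected that letting paths rejoin would mainly move the order parameter upwards.

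Later work indicates that the plane behaves quite differently. Arias-Castro *et al.* [2] found the sharp detection threshold on the binary tree, and proved that in the plane the *presence* of a long path can be detected at any fixed contrast. Related results for directed polymers are in [6],[15]. Kim and Lamacraft [13] gave numerical and heuristic evidence that the *position* can also be tracked at any contrast, and McCulloch and Nahum [16] studied higher dimensions and misspecified models. Gerbino *et al.* [11] study the monitoring of a diffusing particle in one dimension. We have not been able to compare their formulas with ours, and claim no priority for properties of the continuum model which appear there.

Our main result, Theorem 4, determines the law of the optimal error for a general class of lattice models with weak cues. The model enters only through

$$\kappa=\frac{8\gamma B}{\sigma^2}.\tag{1}$$

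Here $B$ is the Bhattacharyya distance between the on-road and off-road responses, $\sigma^2$ is the diffusivity of the road, and $\gamma$ is the probability that two independent roads have the same orientation. The limiting law is the one found by Ibragimov and Has'minskii [12] for locating a jump in white noise.

There are three further results: (I) for every pair of distinct response distributions, the road can be tracked with bounded error; (II) for gamma distributed responses, the limiting posterior is explicit at every contrast, as is the upward shift anticipated in [19]; and (III) in that model a wrong prior, in the sense of [20], produces a phase transition at an explicit critical value.

Several ideas are borrowed. The gamma model is a planted version of Seppäläinen's log-gamma polymer [18], and we use the same beta-gamma algebra. Its stationary state resembles the shock measures of [3] and the tent-shaped profiles of polymers conditioned on large weight [7],[8]. The use of relative entropy to prove that a filter forgets its start follows [5], and the expansion in the Appendix follows [1],[4].

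Section (2) outlines the argument. Section (3) introduces the tools through three simple tasks, and section (4) defines the road model. Section (5) contains the theorems, section (6) discusses their scope, and section (7) concludes.

## 2 Technical Overview

*This section is only a guide to the proofs which follow.*

The posterior for the road's position is updated one image column at a time. Seen from the true road, it is a random profile, and we want its law after a very large number of columns.

We first construct a feedback tracker whose error is of order $1/\kappa$ for weak cues. So the posterior never spreads much beyond this scale. An entropy argument then shows that it forgets everything more than about $1/\kappa^2$ columns in the past. Over a window of this length, a central limit argument shows that all weak-cue models look alike once distances are multiplied by $\kappa$.

It is therefore enough to solve one model. For gamma responses, suppose that our knowledge of the current position is that of an observer who has seen a certain sequence with a change point at the road. We show that one step of the road, followed by one column of measurements, reproduces exactly this state of knowledge. This identifies the limit for all the models.

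## 3 The Theory of Change Points

We introduce the tools by means of three tasks. Logarithms are natural, $D(\cdot\|\cdot)$ is the Kullback-Leibler divergence, and $\psi=\Gamma'/\Gamma$.

In the first task we observe a Brownian path whose drift jumps by one unit at an unknown point. With a flat prior, the posterior centred at the true point is the random probability measure

$$\Pi(du)=\frac{e^{W(u)-|u|/2}\,du}{\int e^{W(v)-|v|/2}\,dv},\tag{2}$$

where $W$ is a standard two-sided Brownian motion [12]. Rubin and Song [17] proved that

$$E\Big(\int u\,\Pi(du)\Big)^2=16\zeta(3)\approx19.23.\tag{3}$$

The second task is discrete. Fix $s>0$, $0<p<1$ and $q=1-p$. Under the law $Q_z$, with change point $z\in\mathbb Z$, we observe independent variables

$$\theta_x\sim \mathrm{Beta}(ps,qs+1)\ \ (x\le z),\qquad \theta_x\sim \mathrm{Beta}(ps+1,qs)\ \ (x>z).$$

The likelihood ratios $R(k)=dQ_k/dQ_0$ satisfy

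$$R(0)=1,\qquad \frac{R(k)}{R(k-1)}=\frac{p(1-\theta_k)}{q\theta_k}.\tag{4}$$

We always take $R$ under $Q_0$. Then $\log R$ is a two-sided random walk. Its mean outward steps are $-\lambda_+$ on the right and $-\lambda_-$ on the left, where

$$\lambda_+=\psi(ps+1)-\psi(qs)-\log\frac pq,\qquad \lambda_-=\psi(qs+1)-\psi(ps)+\log\frac pq.$$

Also $ER(k)^{1/2}=h^{|k|}$, where

$$h=\frac{\Gamma(ps+\frac12)\Gamma(qs+\frac12)}{s\sqrt{pq}\,\Gamma(ps)\Gamma(qs)}<1.$$

Hence $|R|=\sum_kR(k)$ satisfies $E|R|^{1/2}\le\sum_k h^{|k|}<\infty$. For large $s$ the second task approaches the first.

**Lemma 1.** *Let $s\to\infty$ with $p$ fixed and $\kappa\sim1/(pqs)$. Then $R(\lfloor u/\kappa\rfloor)$ converges in law, locally uniformly in $u$, to $e^{W(u)-|u|/2}$. For large $s$ and any $M>0$, with probability at least $1-2/M$ we have $R(k)\le M^2e^{-\kappa|k|/5}$ for all $k$.*

*Proof.* By the standard expansions of $\psi$ and its derivatives, the outward steps of $\log R$ have mean $\sim-\kappa/2$, variance $\sim\kappa$ and fourth moment $O(\kappa^2)$. Donsker's theorem for triangular arrays gives the first claim. For the second, apply Doob's inequality on each side to the mean-one martingale $R(k)^{1/2}h^{-|k|}$, and use $\log h\sim-\kappa/8$. ∎

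In the third task, one site in a countable set is a target. Its response has law $P_{on}$, all other responses have law $P_{off}\ne P_{on}$, and the responses $Y(a)$ are independent given the target. Writing $p_{on},p_{off}$ for the densities, set

$$B=-\log\int\sqrt{p_{on}p_{off}},\qquad \Delta=\int\frac{(p_{on}-p_{off})^2}{p_{on}+p_{off}}.$$

Then $2(1-e^{-B})\le\Delta\le2$. Let $g_0=(p_{on}-p_{off})/(p_{on}+p_{off})$ and $g=g_0-E_{off}g_0$. We have $|g_0|\le1$, $E_{on}g=\Delta$ and $E_{on}g_0^2+E_{off}g_0^2=\Delta$. So for square-summable weights $w$, given that the target is at $A$,

$$S(w):=\sum_aw(a)g(Y(a))=\Delta w(A)+\eta,\qquad E\eta^2\le\Delta\|w\|_2^2.\tag{5}$$

Here $\eta$ is a sum of independent centred terms, each bounded by $2\|w\|_\infty$.

**Lemma 2.** *Let $P_\rho$ be the law of the responses when the target has distribution $\rho$. Then $D(P_\rho\|P_{\rho'})\ge\frac{\Delta}{12}\|\rho-\rho'\|_2^2$.*

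*Proof.* Take $w=\rho-\rho'$. By (5), the means of $S(w)$ under the two laws differ by $\Delta\|w\|_2^2$, and both second moments are at most $3\Delta\|w\|_2^2$. Cauchy-Schwarz gives

$$\Delta^2\|w\|_2^4\le12\Delta\|w\|_2^2\int\big(\sqrt{dP_\rho}-\sqrt{dP_{\rho'}}\big)^2.$$

The integral is at most $D(P_\rho\|P_{\rho'})$. ∎

**Lemma 3.** *Suppose a discrete variable with law $\pi$ is observed through noisy data. Let $\pi_+$ and $\pi'_+$ be the posteriors computed from the priors $\pi$ and $\pi'$. Then $E\|\pi_+-\pi'_+\|_1\le2\|\pi-\pi'\|_1$.*

*Proof.* Let $f,f'$ be the priors multiplied by the likelihood. The posteriors differ by at most $2\|f-f'\|_1/\|f\|_1$. Integrate this against the density of the data, which is $\|f\|_1$. ∎

## 4 Mathematical Formulation of Road Tracking in the Plane

The road crosses the image from left to right. An *arc* in column $n$ is a pair $a=(x,v)$, with height $x\in\mathbb Z$ and orientation $v$ in a finite set $\mathcal V$. The road is a Markov chain $A_n=(X_n,V_n)$ which moves from $(x,v)$ to $(x+d,v')$ with probability $P_{\Delta G}(d,v'|v)$. The steps $d$ are bounded.

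We assume aperiodicity: for some $n_0$ and $x_0$, and all $v,v'$, the chain can go from $(0,v)$ to both $(x_0,v')$ and $(x_0+1,v')$ in exactly $n_0$ steps. For example, $v$ may be a bounded slope which changes by $0$ or $\pm1$ at each step, in the spirit of [9]. If $\mathcal V$ has one element, the road is a random walk and the arcs are pixels.

Let $\mu$ be the stationary law of $V_n$ and let $\bar d$ be the stationary mean step. Set $\gamma=\sum_v\mu(v)^2$ and $\sigma^2=\lim \mathrm{Var}(X_n)/n$, which is positive by aperiodicity. This defines $\kappa$ in (1). The local limit theorem for such chains [14] states that, uniformly in $x,v,v'$,

$$\sigma\sqrt n\,\Pr\{A_n=(x,v')\mid A_0=(0,v)\}=\mu(v')\,\varphi\Big(\frac{x-n\bar d}{\sigma\sqrt n}\Big)+o(1),\tag{6}$$

where $\varphi$ is the standard normal density.

We take $X_0=0$ and $V_0\sim\mu$, and the observer is given $A_0$. Given the road, the responses $Y_n(a)$, $n\ge1$, are independent, with law $P_{on}$ if $a=A_n$ and $P_{off}$ otherwise. All paths through an arc share its response. This is the difference from the tree.

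Let $\mathcal F_n$ be the information in $A_0$ and columns $1,\dots,n$. The posterior and the prediction are

$$\pi_n=\Pr(A_n\in\cdot\mid\mathcal F_n),\qquad \rho_n=\Pr(A_{n+1}\in\cdot\mid\mathcal F_n).$$

We often use *restarting*: if $A_n$ is revealed, the problem from column $n$ onwards is a translate of the original one.

When $L=dP_{on}/dP_{off}$ exists, let $Z_n(a)$ be the sum, over paths $(a_t)$ from $A_0$ to $a_n=a$, of the prior probability times $\prod_{t=1}^nL(Y_t(a_t))$. Then $\pi_n=Z_n/|Z_n|$, where $|Z_n|=\sum_aZ_n(a)$ is the likelihood ratio of the image against pure clutter. We write $E_0$ for expectation under pure clutter.

**Weak cues.** A sequence of models with a fixed prior has *weak cues* if $\chi^2=E_{off}(L-1)^2$ tends to zero and $(L-1)^2/\chi^2$ is uniformly integrable under $P_{off}$. This covers small Gaussian shifts. It also covers any $P_{on}$ approaching a fixed, strictly positive $P_{off}$ on a finite alphabet. Since

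$$2(1-e^{-B})=E_{off}\frac{(L-1)^2}{(1+\sqrt L)^2},\qquad \Delta=E_{off}\frac{(L-1)^2}{1+L},$$

weak cues satisfy $8B\sim2\Delta\sim\chi^2$ and $\kappa\sim\gamma\chi^2/\sigma^2$.

Unless stated otherwise, constants $C$ depend only on the prior and may change from line to line.

## 5 Fundamental Limits: How accurately can the road be located?

We first show that the road is never lost. This needs no assumption on the cues beyond $P_{on}\neq P_{off}$.

**Theorem 1.** *For every $n$ there is an $\mathcal F_n$-measurable estimate $\hat X_n$ with $E|X_n-\hat X_n|^4\le C\Delta^{-4}$.*

*Proof.* By solving the Poisson equation for the chain $V_n$, choose $\phi$ so that $M_n=X_n-n\bar d+\phi(V_n)$ is a martingale. Let $c\ge1$ bound both $|M_{n+1}-M_n|$ and $|X_{n+1}-(n+1)\bar d-M_n|$. Put

$$\alpha=6(c+2)^2,\qquad r=\frac{4|\mathcal V|\alpha^2}{\Delta},\qquad w(u)=\frac{\alpha}{\Delta u}\,1_{\{|u|\ge r\}}.$$

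Note that $r\ge 2\alpha^2\geq c$. The tracker starts at $m_0=M_0$ and follows the rule

$$m_{n+1}=m_n+\sum_{x,v}w\big(x-(n+1)\bar d-m_n\big)\,g(Y_{n+1}(x,v)).$$

The weights are at most one in absolute value, and their squares sum to at most $4|\mathcal V|\alpha^2/(\Delta^2r)=1/\Delta$. By (5), the error $e_n=M_n-m_n$ has increment

$$\delta=(M_{n+1}-M_n)-\eta-\Delta w(e_n+\nu),\qquad |\nu|\le c.$$

Condition on the road and the image up to column $n$. The first two terms have mean zero. We have $E\eta^2\le1$ and $\Delta|w|\le\alpha/r\le1$, so $E\delta^2\le(c+2)^2$. Rosenthal's inequality gives $E\delta^6\le C$.

If $|e_n|\ge2r$, then $e_n+\nu$ has the sign of $e_n$ and modulus between $r$ and $2|e_n|$. Thus $e_nE\delta\le-\alpha/2$. If $|e_n|<2r$, then $|e_nE\delta|\le2\alpha$. In both cases

$$E(e_n+\delta)^6-e_n^6\le6e_n^5E\delta+15(c+2)^2e_n^4+C(1+|e_n|^3)\le-e_n^4+Cr^4.$$

Taking expectations and summing from $e_0=0$ gives $N^{-1}\sum_{n<N}Ee_n^4\le C\Delta^{-4}$ for all $N$.

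Let $\mathcal R_n$ be the least possible value of $E|X_n-\hat X_n|^4$. The estimates $m_n+n\bar d$ show that the averages of $\mathcal R_n$ are at most $C\Delta^{-4}$. Revealing $A_1$ and restarting shows that $\mathcal R_{n+1}\ge\mathcal R_n$. So every $\mathcal R_n$ obeys the same bound. ∎

The root mean square error is therefore at most $C\max(1,1/B)$, and there is no critical contrast. Theorem 1 also lets us pass from $\ell^2$ bounds to $\ell^1$ bounds.

**Lemma 4.** *If a random probability vector $\rho'$ satisfies $E\|\rho_n-\rho'\|_2^2\le z\Delta$, then $E\|\rho_n-\rho'\|_1\le Cz^{4/9}$.*

*Proof.* We may assume $0<z\le1$. For $r\ge1$, at most $Cr/\Delta$ arcs have height within $r/\Delta$ of $\hat X_n$. The expected mass of $\rho_n$ on the other arcs is at most $Cr^{-4}$. Since $\|\rho_n-\rho'\|_1=2\sum_a(\rho_n(a)-\rho'(a))_+$, Cauchy-Schwarz bounds its mean by $C\sqrt{rz}+Cr^{-4}$. Take $r=z^{-1/9}$. ∎

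### 5.1 The Gamma Model: When a Road Is a Change Point

In the *gamma model*, $\mathcal V$ has one element and the road steps by $1$ or $0$ with probabilities $p$ and $q$. The responses are gamma variables of unit scale, with shape $s$ on the road and $s+1$ off it. Thus $L(y)=s/y$, and large $s$ means low contrast.

**Theorem 2.** *In the gamma model, for all $s$ and $p$, the centred posterior $(\pi_n(X_n+k))_{k\in\mathbb Z}$ converges in law in $\ell^1$ to the change point posterior $R/|R|$. Moreover, for all $n,k$ and $0<u<1$,*

$$E\Big(\frac{\pi_n(X_n+k)}{\pi_n(X_n)}\Big)^u\le E\,R(k)^u.\tag{7}$$

*Proof.* We first find a stationary state. One column $Y$ updates an unnormalized profile $Z$ to

$$Z^+(x)=\frac{s}{Y(x)}\{pZ(x-1)+qZ(x)\}.$$

Encode a positive profile by $\theta_x=pZ(x-1)/\{pZ(x-1)+qZ(x)\}$, which agrees with (4). Put $G_x=\theta_xY(x)$ and $G'_x=(1-\theta_x)Y(x)$. Then

$$Z^+(x)=\frac{ps\,Z(x-1)}{G_x}=\frac{qs\,Z(x)}{G'_x},\qquad\text{so}\qquad \theta_x^+=\frac{G_x}{G_x+G'_{x-1}}.\tag{8}$$

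Suppose that $\theta$, seen from the current road position, has law $Q_0$. Seen from the next position, it has law $pQ_{-1}+qQ_0$. The laws $Q_{-1}$ and $Q_0$ differ only at $x=0$, and

$$p\,\mathrm{Beta}(ps+1,qs)+q\,\mathrm{Beta}(ps,qs+1)=\mathrm{Beta}(ps,qs).$$

So, seen from the next position, the following variables are all independent:

$$\theta_x\sim\mathrm{Beta}(ps+1_{x>0},\,qs+1_{x<0}),\qquad Y(x)\sim\mathrm{Gamma}(s+1_{x\ne0}).$$

At every site the two beta parameters add up to the gamma shape. Hence all the $G_x$ and $G'_x$ are independent gamma variables, with shapes $ps+1_{x>0}$ and $qs+1_{x<0}$. By (8), $\theta^+$ again has law $Q_0$.

Next we prove convergence. Start an auxiliary tracker from $\pi'_0=R/|R|$, with $R$ independent of the road and the image. Denote its posteriors and predictions by $\pi'_n$ and $\rho'_n$. We have just shown that $\pi'_n(X_n+\cdot)$ has the law of $R/|R|$ for every $n$.

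Given $R$, let $P'$ be the law the image would have if $X_0$ were drawn from $\pi'_0$. The true law $P$ satisfies $P\le P'/\pi'_0(0)$, so

$$E\,D(P\|P')\le E\log|R|<\infty.\tag{9}$$

The chain rule over columns and Lemma 2 give $\sum_nE\|\rho_n-\rho'_n\|_2^2<\infty$. Lemma 4 gives $E\|\rho_n-\rho'_n\|_1\to0$, and Lemma 3 gives $E\|\pi_n-\pi'_n\|_1\to0$. This proves the convergence.

Finally, translate the road, the image and the auxiliary tracker together so that $X_n=z$. Let $\mathbb P_z$ be the resulting law of the starting height $x_0$, the initial $\theta$, and the first $n$ columns. Take as reference measure the counting measure for $x_0$, the law $Q_{x_0}$ for $\theta$, and pure clutter for the image. The density of $\mathbb P_z$ is then $Z_n(z)$, computed from $x_0$.

Thus the left side of (7) equals $\int d\mathbb P_k^{\,u}\,d\mathbb P_0^{1-u}$. The auxiliary tracker's $\theta$ in column $n$ is a fixed function of these data and has law $Q_z$ under $\mathbb P_z$. By Hölder's inequality, passing to a function of the data cannot decrease the integral. So it is at most $\int dQ_k^u\,dQ_0^{1-u}=ER(k)^u$. ∎

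The stationary state also measures how much merging helps detection. Let $H(p)=-p\log p-q\log q$.

**Corollary 1.** *In the gamma model, the divergence of the first $N$ columns from pure clutter lies between $NF$ and $NF+E\log|R|$, where*

$$F=D(P_{on}\|P_{off})-H(p)+\big\{\psi(s+1)-p\psi(ps+1)-q\psi(qs+1)\big\}.$$

*Proof.* The divergence is $E\log|Z_N|$. Let $Z'_n$ be the unnormalized profile started from $\pi'_0$. By (9), $0\le E\log|Z_N|-E\log|Z'_N|\le E\log|R|$.

Now $|Z'_n|=Z'_n(X_n)/\pi'_n(X_n)$, and $E\log\pi'_n(X_n)$ is finite and independent of $n$. So $E\log|Z'_N|$ is $N$ times the mean of $\log\{Z'_{n+1}(X_{n+1})/Z'_n(X_n)\}$. By (8), this ratio is $ps/G_0$ after a step $1$, when $\theta_0\sim\mathrm{Beta}(ps+1,qs)$. It is $qs/G'_0$ after a step $0$, when $\theta_0\sim\mathrm{Beta}(ps,qs+1)$. Its mean logarithm is

$$p\{\log (ps)-\psi(ps+1)\}+q\{\log (qs)-\psi(qs+1)\}+\psi(s+1)-\psi(s).$$

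This equals $F$, because $D(P_{on}\|P_{off})=\log s-\psi(s)$. ∎

The term $D(P_{on}\|P_{off})-H(p)$ is the evidence per column contributed by the true path alone. The term in braces is the upward shift due to paths which leave the road and return. The inequality $\log z-\psi(z)>1/(2z)$ shows that this shift makes $F$ positive at every contrast.

A phase transition reappears if the tracker uses wrong step probabilities $p'\in(0,1)$ and $q'=1-p'$. Call its posterior $\tilde\pi_n$, and define

$$K'=\min\Big\{\psi(ps+1)-\psi(qs)-\log\frac{p'}{q'},\ \ \psi(qs+1)-\psi(ps)+\log\frac{p'}{q'}\Big\}.$$

**Theorem 3.** *If $K'>0$, then $E\tilde\pi_n\{x:|x-X_n|\ge r\}$ decays exponentially in $r$, uniformly in $n$. If $K'\le0$, then $E\tilde\pi_n\{x:|x-X_n|\le r\}\to0$ as $n\to\infty$, for every $r$.*

*Proof.* We have $\tilde\pi_n(x)\propto e^{\lambda x}\pi_n(x)$ with $\lambda=\log\{p'q/(q'p)\}$, and $K'=\min(\lambda_+-\lambda,\lambda_-+\lambda)$.

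Suppose $K'>0$. For $0<u<1$ and $t_k\ge0$ we have $\min(1,\sum t_k)\le\sum t_k^u$. So (7) gives

$$E\tilde\pi_n\{|x-X_n|\ge r\}\le\sum_{|k|\ge r}E\big(e^{\lambda k}R(k)\big)^u=\sum_{k\ge r}\{c_+(u)^k+c_-(u)^k\},$$

where $c_\pm(u)=E(e^{\pm\lambda}R(\pm1))^u$. Since $c_\pm(0)=1$ and $c'_\pm(0)=\pm\lambda-\lambda_\pm<0$, both are less than one for small $u$.

Suppose $K'\le0$. On one side the random walk $\lambda k+\log R(k)$ has nonnegative outward drift, so $\sum_k e^{\lambda k}R(k)=\infty$ almost surely. For any $r'>r$, Theorem 2 gives

$$\limsup_nE\tilde\pi_n\{|x-X_n|\le r\}\le E\,\frac{\sum_{|k|\le r}e^{\lambda k}R(k)}{\sum_{|k|\le r'}e^{\lambda k}R(k)}.$$

Let $r'\to\infty$. ∎

For example, the posterior computed with the uniform prior stays on the road if and only if $s|p-q|<1$.

### 5.2 Weak Cues: One Law for All Models

We return to a general prior. For $n\le N$, let $\Pi_{n,N}$ be the posterior of $X_n$ given $\mathcal F_N$, expressed in the coordinate $u=\kappa(x-X_n)$. Define $\Pi^*_{n,N}$ in the same way when $A_N$ is given as well.

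Fix a real function $\Phi$ of probability measures on $\mathbb R$ which is 1-Lipschitz for the bounded Lipschitz metric. Such functions determine convergence in law for the weak topology. The bounded Lipschitz metric is at most the $\ell^1$ distance.

The next lemma says that only a window of about $\chi^{-4}$ columns matters, whatever the length of the road.

**Lemma 5.** *For sufficiently weak cues, let $T\ge2\lceil\chi^{-4}\rceil$, $n\ge T$ and $N\ge n+T$. Then*

$$|E\Phi(\Pi_{n,n})-E\Phi(\Pi_{T,T})|+|E\Phi(\Pi_{n,N})-E\Phi(\Pi_{T,2T})|\le C(\chi^4T)^{-4/9}.$$

*The same holds with $\Pi^*_{n,N}$ in place of $\Pi_{n,N}$.*

*Proof.* Put $m=\lceil\chi^{-4}\rceil$, and write $H$ and $I$ for entropy and mutual information. For any $j\ge0$, restarting gives

$$I(A_j;A_{j+m}\mid\mathcal F_{j+m})=H(A_{j+m}\mid\mathcal F_{j+m})-H(A_m\mid\mathcal F_m).\tag{10}$$

An integer variable with second moment $b^2$ has entropy at most $\log\{C(1+b)\}$. So the first entropy is at most $\log(C/\Delta)$, by Theorem 1. For the second, $E\log|Z_m|$ is a divergence and is nonnegative. Hence

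$$H(A_m\mid\mathcal F_m)\ge-E\log Z_m(A_m)\ge-\log E_0\sum_aZ_m(a)^2\ge-\log(C\chi^2),$$

by Jensen's inequality and (16) in the Appendix. Since $\Delta\sim\chi^2/2$, the information in (10) is at most $C$.

Columns after $j+m$ depend on the past only through $A_{j+m}$. The chain rule therefore gives

$$\sum_{t\ge j+m}I(A_j;Y_{t+1}\mid\mathcal F_t)\le C.$$

The $t$-th term equals $E\,D(P_{\rho_t^{(j)}}\|P_{\rho_t})$, where $\rho_t^{(j)}$ is the prediction with $A_j$ revealed. By Lemma 2, some $t\in[j+m,j+T)$ satisfies $E\|\rho_t^{(j)}-\rho_t\|_2^2\le C/(\Delta T)$. Lemma 4, applied to the restarted problem, gives $E\|\rho_t^{(j)}-\rho_t\|_1\le C(\Delta^2T)^{-4/9}$.

By the Markov property, the two predictions for the segment $(A_{t+1},\dots,A_{j+T})$ are the same distance apart. Applying Lemma 3 to this segment and its columns yields, for every $j$,

$$E\big\|\Pr(A_{j+T}\in\cdot\mid\mathcal F_{j+T},A_j)-\Pr(A_{j+T}\in\cdot\mid\mathcal F_{j+T})\big\|_1\le\varepsilon:=C(\chi^4T)^{-4/9}.\tag{11}$$

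Taking $j=n-T$ and restarting proves the claim for $\Pi_{n,n}$.

The left side of (11) is the mean $\ell^1$ distance between the joint posterior of $(A_j,A_{j+T})$ and the product of its marginals. It is therefore symmetric in these two arcs. Take $j=n$. Given $\mathcal F_{n+T}$, revealing $A_{n+T}$ then moves the posterior of $A_n$ by at most $\varepsilon$ on average. By the Markov property and Jensen's inequality, revealing the later columns instead, with or without $A_N$, moves it by no more.

Also, by (11) with $j=n-T$ and Lemma 3, revealing $A_{n-T}$ moves $\Pr(A_n\in\cdot\mid\mathcal F_{n+T})$ by at most $2\varepsilon$ on average. So $\Pi_{n,N}$ and $\Pi^*_{n,N}$ are each within mean distance $3\varepsilon$ of a copy of $\Pi_{T,2T}$. ∎

Within such a window the details of the model disappear.

**Lemma 6.** *Fix $\tau>0$ and let $T=\lfloor\tau/(\sigma\kappa)^2\rfloor$. For $j=1,2$, along any weak-cue sequence, $E\Phi(\Pi_{T,jT})$ converges to a number $\ell_j(\tau)$ which depends only on $\Phi$, $j$ and $\tau$.*

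The proof is in the Appendix. We can now prove the main result. Let $\Pi^{1/2}$ denote the image of $\Pi$ under $u\mapsto u/2$.

**Theorem 4.** *Take any prior from section (4) and any weak-cue sequence. Let $n$ and $N$ vary in any way such that $n\kappa^2\to\infty$ and $(N-n)\kappa^2\to\infty$. Then, in law,*

$$\Pi_{n,n}\to\Pi,\qquad \Pi_{n,N}\to\Pi^{1/2},\qquad \Pi^*_{n,N}\to\Pi^{1/2}.\tag{12}$$

*The least mean square errors attainable by any estimator satisfy*

$$E\,\mathrm{Var}(X_n\mid\mathcal F_n)\sim\frac{16\zeta(3)}{\kappa^2},\qquad E\,\mathrm{Var}(X_n\mid\mathcal F_N)\sim\frac{4\zeta(3)}{\kappa^2}.\tag{13}$$

*Proof.* With $T$ as in Lemma 6, $\chi^4T\to\tau\sigma^2/\gamma^2$. For large $\tau$, Lemmas 5 and 6 show that every limit point of $E\Phi(\Pi_{n,n})$ is within $C\tau^{-4/9}$ of $\ell_1(\tau)$. The same holds for $\Pi_{n,N}$ and $\Pi^*_{n,N}$ with $\ell_2(\tau)$. So (12) follows if we show that

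$$\ell_1(\tau)\to E\Phi(\Pi),\qquad \ell_2(\tau)\to E\Phi(\Pi^{1/2})\qquad(\tau\to\infty).\tag{14}$$

We compute these limits in the gamma model with $p=1/2$. As $s\to\infty$ it has weak cues, because $\chi^2=1/(s-1)$ and $E_{off}(L-1)^4=O(s^{-2})$. Its order parameter satisfies $\kappa\sim1/(pqs)$. Lemma 5 is uniform in $n$, so we may let $n\to\infty$ first and then $s\to\infty$.

In this order of limits $\Pi_{n,n}\to\Pi$, by Theorem 2 and Lemma 1. The tail bound in Lemma 1 justifies the normalization. Thus $|\ell_1(\tau)-E\Phi(\Pi)|\le C\tau^{-4/9}$.

For $\ell_2$ we use $\Pi^*_{n,2n}$. Given both endpoints, the posterior of $X_n$ is proportional to a product of two factors. One is $\pi_n$. The other is the prediction of a tracker which runs backwards from $X_{2n}$ through columns $2n-1,\dots,n+1$. Centred at $X_n$, the factors are independent, since they involve different steps and different columns.

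By the proof of Theorem 2, the second factor converges in law in $\ell^1$, up to reflection and normalization, to $pR'(k+\delta-1)+qR'(k+\delta)$. Here $R'$ is an independent copy of $R$ and $\delta$ is an independent step. Taking the normalized product is continuous at strictly positive elements of $\ell^1$.

Now let $s\to\infty$. By Lemma 1, the limiting density is proportional to $\exp\{W(u)+W'(u)-|u|\}$, with $W'$ an independent copy of $W$. This process has the law of $\exp\{W(2u)-|2u|/2\}$, so the limit is $\Pi^{1/2}$. This proves (14).

Finally, $\kappa\{E(X_n\mid\mathcal F_N)-X_n\}=\int u\,\Pi_{n,N}(du)$. A posterior sample and $X_n$ have the same joint law with $\hat X_n$. Theorem 1 therefore gives, for all $N\ge n$,

$$E\int u^4\,\Pi_{n,N}(du)\le16\kappa^4E|X_n-\hat X_n|^4\le C.$$

It follows that the means of the measures in (12) converge in law and that their squares are uniformly integrable. Equation (3) now gives (13). ∎

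So the edge detector matters only through $B$, and the prior only through $\gamma/\sigma^2$. Seeing the image on both sides of a point asymptotically halves the error there.

As an example, the model of [13] has $\sigma^2=1/2$ and a Gaussian shift $\epsilon$ in unit noise, so $\kappa=2\epsilon^2$. With matched parameters and small $\epsilon$, the long-run root mean square distance between a posterior sample and the road's current position is asymptotic to $\sqrt{8\zeta(3)}\,\epsilon^{-2}\approx3.10\,\epsilon^{-2}$.

## 6 Discussion

The errors in (13) are attained by the posterior mean. The maximum a posteriori (MAP) path studied in [19] can do much worse. Take the gamma model with $p>1/2$. For each fixed $u>0$, $Ee^{u|\log L|}\to1$ under both response laws as $s\to\infty$. So for any $\eta>0$ and large $s$, a union bound shows that, with probability tending to one as $N\to\infty$, all $2^N$ paths have $\sum|\log L|\le\eta N$. Comparison with the path of all ones shows that the MAP path then has at most $2\eta N/\log(p/q)$ zero steps, whereas the road has about $qN$. For small $\eta$ its endpoint error grows linearly, although Theorem 1 still applies.

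Some condition like weak cues is needed for (13). Suppose that a test on the road identifies it with certainty with probability $\epsilon$, and otherwise looks like clutter. Then $B\sim\epsilon/2$, but extrapolating from the last sighting gives mean square error $O(1/\epsilon)$. Rare decisive cues are thus more useful than many weak cues with the same $B$.

There are also limitations. Our roads are directed and our responses are conditionally independent. At fixed contrast we have the exact law, and the wrong-prior transition, only in the gamma model. There $\lambda_\pm\sim\kappa/2$ at low contrast. This suggests that every weak-cue model tolerates an exponential tilt of its prior up to about $\kappa/2$, but we have not proved this.

## 7 Conclusion

In the image plane a road can be followed with bounded error at every contrast, provided the correct prior is used. For weak cues, the proposal of [19] that one order parameter governs accuracy holds exactly in the limit. The parameter is $\kappa=8\gamma B/\sigma^2$, and it fixes the whole law of the posterior for the road's position, which is that of a change point problem. For gamma responses the correspondence with a change point holds at every contrast, and it determines which wrong step probabilities lose the road.

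## Appendix

**A second moment bound.** By (6), all $n$-step transition probabilities are at most $Cn^{-1/2}$. Fix $A_0$. For $0=t_0<t_1<\dots<t_k$ and any set $\mathcal E$ of sequences of arcs,

$$\sum_{(a_i)\in\mathcal E}\Pr(A_{t_i}=a_i\ \forall i)^2\le C^k\Pr\{(A_{t_i})\in\mathcal E\}\prod_{i=1}^k(t_i-t_{i-1})^{-1/2}.\tag{15}$$

By comparison with a Dirichlet integral, the sum of the last product over $t_1<\dots<t_k\le m$ is at most $C^km^{k/2}/\Gamma(1+k/2)$.

Let $A,A'$ be independent roads from $A_0$. Then

$$E_0\sum_aZ_m(a)^2=E\big[(1+\chi^2)^{\#\{1\le t\le m:\,A_t=A'_t\}};\ A_m=A'_m\big].$$

Expand this over sets of $k$ meeting times before $m$ and apply (15). One of the $k+1$ gaps is at least $m/(k+1)$, and we sum over the others. For $\chi\le1$ and $m=\lceil\chi^{-4}\rceil$ this gives

$$E_0\sum_aZ_m(a)^2\le\frac{C}{\sqrt m}\sum_{k\ge0}\frac{(k+1)^{3/2}(C\chi^2\sqrt m)^k}{\Gamma(1+k/2)}\le C\chi^2.\tag{16}$$

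**Proof of Lemma 6.** Fix $A_0$ and work under pure clutter. Define a random finite measure $\mathcal Z$ on $\mathbb R$ by

$$\mathcal Z(f)=E_{path}\Big[f\big(\kappa(X_T-T\bar d)\big)\prod_{t=1}^{jT}L(Y_t(A_t))\Big],$$

where $f$ is bounded and continuous and the path is drawn from the prior. Write $L(Y_t(a))=1+\chi\omega(t,a)$. The variables $\omega$ are independent, with mean zero and variance one. Expanding the product gives

$$\mathcal Z(f)=\sum_{k\ge0}\chi^k\sum_{t_1<\dots<t_k\le jT}\ \sum_{a_1,\dots,a_k}E_{path}[f;\,A_{t_i}=a_i\ \forall i]\prod_{i=1}^k\omega(t_i,a_i).\tag{17}$$

The terms for different $k$ are orthogonal. By (15), the $k$-th has second moment at most $\|f\|_\infty^2(C\sqrt\tau)^k/\Gamma(1+k/2)$. So we may truncate in $k$, uniformly along the sequence.

Give the arc $(x,v)$ in column $t$ the coordinates $(\sigma^2\kappa^2t,\ \kappa(x-t\bar d),\ v)$. It occupies a cell of area $\sigma^2\kappa^3$, to which we attach the noise $\sigma\kappa^{3/2}\omega$. The $k$-th term of (17) is then a multilinear form in these noises, whose kernel is a step function. Since $\chi/(\sigma\sqrt\kappa)\to\gamma^{-1/2}$, equation (6) and the Markov property show that this kernel converges almost everywhere to

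$$\prod_{i=1}^k\frac{\mu(v_i)}{\sqrt\gamma}\ \times\ p_{s_1,\dots,s_k}(u_1,\dots,u_k)\ E\big[f(W(\tau))\mid W(s_i)=u_i\ \forall i\big].\tag{18}$$

Here $(s_i,u_i,v_i)$ are the new coordinates, with $0<s_1<\dots<s_k<j\tau$, and $p_{s_1,\dots,s_k}$ is the joint density of the $W(s_i)$.

The convergence also holds in $L^2$. By (15), tuples with some gap less than $\eta T$ contribute $O(\sqrt\eta)$ to the squared norm. By (15) and Chebyshev's inequality, tuples with some $|x_i-t_i\bar d|>\sqrt T/\eta$ contribute $O(\eta^2)$. On the remaining set, bounded convergence applies.

Approximate (18) in $L^2$ by linear combinations of indicators of products of rectangles with disjoint time intervals. For such an indicator, the multilinear form is a product of sums of noises over rectangles. These sums converge jointly to the corresponding integrals of independent white noises $\xi_v$, $v\in\mathcal V$, because the weak-cue assumption gives Lindeberg's condition. Both the discrete forms and the multiple Wiener integrals have $L^2$ norm equal to that of their kernels. Hence $\mathcal Z(f)$ converges in law to the sum of the multiple Wiener integrals of (18).

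The orientations enter this sum only through $\gamma^{-1/2}\sum_v\mu(v)\xi_v$, which is a standard white noise. So the limiting law of $\mathcal Z(f)$ does not depend on the model.

The mean measures $E_0\mathcal Z$ are probability measures and are tight, so the random measures $\mathcal Z$ are tight. The laws of the variables $\mathcal Z(f)$ determine the law of $\mathcal Z$. It therefore has a limit in law which does not depend on the model.

Finally, Bayes' rule gives

$$E\Phi(\Pi_{T,jT})=E_0\int\Phi\Big(\frac{\mathcal Z(u+\cdot)}{\mathcal Z(\mathbb R)}\Big)\,\mathcal Z(du).$$

The integral, defined as zero when $\mathcal Z=0$, is a weakly continuous function of $\mathcal Z$. It is bounded by $\|\Phi\|_\infty\mathcal Z(\mathbb R)$, which is bounded in $L^2$. So the expectation converges, and its limit depends only on $\Phi$, $j$ and $\tau$. ∎

## References

[1] T. Alberts, K. Khanin and J. Quastel. "The intermediate disorder regime for directed polymers in dimension 1+1". *Ann. Probab.* 42, pp 1212-1256. 2014.

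[2] E. Arias-Castro, E.J. Candès, H. Helgason and O. Zeitouni. "Searching for a trail of evidence in a maze". *Ann. Statist.* 36, pp 1726-1757. 2008.

[3] V. Belitsky and G.M. Schütz. "Diffusion and scattering of shocks in the partially asymmetric simple exclusion process". *Electron. J. Probab.* 7. 2002.

[4] F. Caravenna, R. Sun and N. Zygouras. "Polynomial chaos and scaling limits of disordered systems". *J. Eur. Math. Soc.* 19, pp 1-65. 2017.

[5] J.M.C. Clark, D.L. Ocone and C. Coumarbatch. "Relative entropy and error bounds for filtering of Markov processes". *Math. Control Signals Systems* 12, pp 346-360. 1999.

[6] F. Comets and V. Vargas. "Majorizing multiplicative cascades for directed polymers in random media". *ALEA* 2, pp 267-277. 2006.

[7] S. Ganguly and M. Hegde. "Sharp upper tail behavior of line ensembles via the tangent method". arXiv:2208.08922. 2022.

[8] S. Ganguly, M. Hegde and L. Zhang. "Brownian bridge limit of path measures in the upper tail of KPZ models". arXiv:2311.12009. 2023.

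[9] D. Geman and B. Jedynak. "An active testing model for tracking roads in satellite images". *IEEE Trans. PAMI* 18, pp 1-14. 1996.

[10] N. Georgiou and T. Seppäläinen. "Large deviation rate functions for the partition function in a log-gamma distributed random potential". *Ann. Probab.* 41, pp 4248-4286. 2013. (Computes moment exponents closely related to $F$ in Corollary 1.)

[11] F. Gerbino, G. Giachetti, P. Le Doussal and A. De Luca. "Bayesian monitoring of a diffusive particle in one dimension". arXiv:2609.28655. 2026.

[12] I.A. Ibragimov and R.Z. Has'minskii. **Statistical Estimation: Asymptotic Theory**. Springer. 1981.

[13] S.W.P. Kim and A. Lamacraft. "The planted directed polymer: inferring a random walk from noisy images". arXiv:2404.07263. 2024.

[14] A. Krámli and D. Szász. "Random walks with internal degrees of freedom. I. Local limit theorems". *Z. Wahrsch. Verw. Gebiete* 63, pp 85-95. 1983.

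[15] H. Lacoin. "New bounds for the free energy of directed polymers in dimension 1+1 and 1+2". *Comm. Math. Phys.* 294, pp 471-503. 2010.

[16] E. McCulloch and A. Nahum. "Bayesian tracking of a diffusing target in two and three dimensions". arXiv:2609.00144. 2026.

[17] H. Rubin and K.-S. Song. "Exact computation of the asymptotic efficiency of maximum likelihood estimators of a discontinuous signal in a Gaussian white noise". *Ann. Statist.* 23, pp 732-739. 1995.

[18] T. Seppäläinen. "Scaling for a one-dimensional directed polymer with boundary conditions". *Ann. Probab.* 40, pp 19-73. 2012.

[19] A.L. Yuille and J.M. Coughlan. "Fundamental limits of Bayesian inference: order parameters and phase transitions for road tracking". *IEEE Trans. PAMI* 22, No. 2. 2000.

[20] A.L. Yuille and J.M. Coughlan. "High-level and generic models for visual search: when does high level knowledge help?". In *Proceedings CVPR'99*. 1999.
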